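\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\DEOR}{\mathrm{deor}_{\mathcal A}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{An Elementary Security Proof for the Dodis Extractor
against Quantum Product-type Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-source extractors turn two independent weak sources into nearly uniform
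bits. Miller, Sandfuchs and Ferradini proved that the extractor of Dodis,
Elbaz, Oliveira and Raz keeps its classical parameters against quantum
product-type side information. Their proof relies on the quantum collision
entropy and on matrix-valued Fourier analysis. We prove the same theorem, for
all parameters and with the same constant, directly from the definitions and in
about a page. The quantum part of the argument is that the variance of an
observable is non-negative. The classical part counts the solutions of a linear
system. We also show that the same error bound holds in the quantum Markov
model.
\end{abstract}

\section{Introduction}

A two-source extractor is a fixed function that takes two independent strings,
each somewhat hard to guess, and returns a string that is close to uniform. The
standard example with one output bit is the inner product \cite{CG88}. Dodis,
Elbaz, Oliveira and Raz \cite{DEOR04} generalized it to many output bits. We
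write $\DEOR$ for their construction.

In cryptography, the output must also look uniform to an adversary who holds
information about the sources. If that information is quantum, classical
security is no guarantee \cite{GKK07}. Kasher and Kempe \cite{KK12} showed that
$\DEOR$ withstands quantum product-type side information, and Arnon-Friedman,
Portmann and Scholz \cite{AFPS16} treated the larger Markov model. Both results
shorten the output by a constant factor. Miller, Sandfuchs and Ferradini
\cite{MSF25} then proved that, for product-type side information, the classical
error bound holds unchanged.

The proofs of this bound that we know of, including those of special cases,
share a detour. They compare the trace norm with a 2-norm weighted by negative
powers of a density operator, estimate that norm by a quantum collision entropy,
and finally compare the collision entropy with the min-entropy. The purpose of
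this paper is to remove the detour.

\subsection{Overview of results}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Side information & Output length $m$ & Reference\\
\hline\hline
None & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$ & \cite{DEOR04}\\ \hline
Quantum product-type & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$
  & \cite{MSF25}; Theorem~\ref{thm:main}\\ \hline
Quantum Markov model & $k_1+k_2+2-n-r-4\log\frac3\varepsilon$
  & \cite[Corollary 4.5.3]{MSF25}\\ \hline
Quantum Markov model & $k_1+k_2+2-n-r-2\log\frac1\varepsilon$
  & Corollary~\ref{cor:markov}\\ \hline
\end{tabular}
\caption{Number of bits that $\DEOR$ extracts with error $\varepsilon$ from two
$n$-bit sources of conditional min-entropy $k_1$ and $k_2$. The rank deficiency
$r$ is a parameter of the construction (Definition~\ref{def:deor}).}
\label{tab:results}
\end{table}

Our main contribution is a new proof of \cite[Theorem 4.4.1]{MSF25}.

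\begin{theorem}[informal]
Against quantum product-type side information, $\DEOR$ is a strong extractor
with the error bound that \cite{DEOR04} obtained without side information.
\end{theorem}

Theorem~\ref{thm:main} is the precise version. Its proof has two steps, linked
by a real matrix $G$ that records the values of the extractor. First, we write
the error as the mean of an observable and bound its square by the second moment.
The square of the observable is positive semi-definite, so the operator
inequality that defines the min-entropy can be substituted as it stands. This
bounds the error in terms of the operator norm $\|G\|$ (Lemma~\ref{lem:moment}).
Second, we bound $\|G\|^2$ by a row sum of $GG^T$, whose entries count solutions
of linear equations (Lemma~\ref{lem:count}). Neither step uses a Fourier
transform, an XOR-Lemma, a quantum collision entropy, or an inverse or root of a
density operator. Beyond basic linear algebra, no result is quoted.

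Let us compare this with the three earlier routes.
\begin{itemize}
\item The proof in \cite{MSF25} uses Renner's bound on the trace distance by a
$\sigma^{-1/4}$-weighted $L_2$-distance and the inequality $\Hmin\le H_2$
\cite{Ren05}. In between, it applies the matrix-valued Parseval identity of
\cite{FS08} twice.
\item For $r=0$ the maps $\DEOR(x,\cdot)$ are two-universal. One can then use
the analysis of non-uniform seeds by Hayashi and Tsurumaru \cite{HT16}, a route
pointed out in \cite{AFPS16}. That deduction is short, but it takes the
collision form of the quantum leftover hash lemma as given, and this is where
the weighted norm enters. The dual universal variant in \cite{HT16} also rests
on \cite{FS08}.
\item Sandfuchs, Ferradini and Renner \cite[Lemma 4.2]{SFR25} work in a more
general model. They begin, as we do, with the dual form of the trace norm, and
then insert weights $\sigma^{\pm1/4}$. They reach the classical bound for the
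inner product. Their extension to $m$ bits uses an XOR-Lemma and has $2m$ in
place of $m$ in the error.
\end{itemize}

Our two steps have precedents as well. For the inner product,
Lemma~\ref{lem:count} comes down to the orthogonality of the Hadamard matrix, as
used in \cite{CG88}. Berta, Fawzi, Scholz and Szehr \cite{BFSS14} showed, using
a weighted 2-norm, that a spectral condition makes a seeded extractor
quantum-proof. Lemma~\ref{lem:moment} is a two-source form of their principle,
and our contribution is its direct proof. For a uniform seed, our observables
$W_y$ are the sampling error matrices of Cheng and Wu \cite{CW26}. The
second-moment step can be read as a variational form of the known fact that the
measured collision divergence is at most the max-divergence (cf.\ \cite{BFT17}).
Regula and Tomamichel \cite{RT26} base a sharper leftover hash lemma on that
divergence, by way of the Bures inner product.

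We add two complements. One application of the Cauchy--Schwarz inequality
carries the theorem over to the Markov model without loss; see
Table~\ref{tab:results}. Moreover, \cite{MSF25} re-derive the generic reduction
of \cite{AFPS16} from quantum to classical product-type side information. For
completeness we include a short proof of that reduction for strong extractors,
for which we claim no novelty.

\subsection{Organization of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:model} fix notation and recall the
definitions. The proof of the main theorem occupies
Sections~\ref{sec:generic} and~\ref{sec:dodis}, and Section~\ref{sec:markov}
treats the Markov model. Section~\ref{sec:conclusion} closes with two questions.
The generic reduction is in Appendix~\ref{app:reduction}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We mostly follow \cite{MSF25} and, as there, work with finite-dimensional
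Hilbert spaces. Logarithms are in base 2. Bit strings are vectors over
$\mathbb F_2$, with inner product $x\cdot y$. We write $[x]=|x\rangle\langle x|$,
and $\omega_m$ is the uniform state on $m$ bits. A classical-quantum state
(cq-state) has the form $\rho_{XB}=\sum_x[x]\otimes\rho_{B\land x}$, where
$\rho_{B\land x}\ge0$ has trace $\Pr[X=x]$. The operator norm is denoted by
$\|\cdot\|$, and $\ind{\cdot}$ is the indicator of a condition.

\subsection{Distance measures}

The trace distance is $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The trace
norm $\|S\|_1$ of a hermitian operator $S$ is the sum of the absolute values of
its eigenvalues. It is therefore additive over diagonal blocks and
multiplicative over tensor products. Furthermore,
\begin{equation}\label{eq:sign}
\|S\|_1=\tr[ST]\quad\text{for some hermitian $T$ with }T^2=\id .
\end{equation}
Indeed, let $T$ be $-1$ on the negative eigenspaces of $S$ and $+1$ on the
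others.

\subsection{Entropies}

\begin{definition}[Conditional min-entropy]
For a cq-state $\rho_{XB}$, the min-entropy $\Hmin(X|B)$ is the largest $k$ for
which some density operator $\sigma$ on $B$ satisfies
\begin{equation}\label{eq:hmin}
\rho_{B\land x}\le2^{-k}\sigma\quad\text{for all }x.
\end{equation}
\end{definition}

Taking the trace in \eqref{eq:hmin} gives $\Pr[X=x]\le2^{-k}$.

\section{Security model and the \texorpdfstring{$\DEOR$}{deor}-extractor}
\label{sec:model}

\subsection{Side information}

Let $\Ext:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\to\{0,1\}^m$, and let
$\rho_{X_1X_2C}$ be a state that is classical on the sources $X_1$ and $X_2$.

\begin{definition}\label{def:ext}
We call $\Ext$ a $(k_1,k_2,\varepsilon)$ \emph{$X_1$-strong extractor against
quantum product-type knowledge} if
\begin{equation}\label{eq:security}
\delta\bigl(\rho_{\Ext(X_1,X_2)X_1C},\ \omega_m\otimes\rho_{X_1C}\bigr)
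\le\varepsilon
\end{equation}
whenever $C=C_1C_2$, $\rho_{X_1X_2C}=\rho_{X_1C_1}\otimes\rho_{X_2C_2}$ and
$\Hmin(X_i|C_i)\ge k_i$ for $i=1,2$. For \emph{classical} product-type knowledge,
only classical $C_1$ and $C_2$ are considered. In the \emph{quantum Markov model}
\cite{AFPS16}, we require \eqref{eq:security} whenever the conditional mutual
information $I(X_1:X_2|C)$ vanishes and $\Hmin(X_i|C)\ge k_i$ for $i=1,2$. For
$X_2$-strong extractors, $X_2$ is revealed in \eqref{eq:security} instead
of~$X_1$.
\end{definition}

\subsection{The \texorpdfstring{$\DEOR$}{deor}-extractor family}

\begin{definition}[\cite{DEOR04}]\label{def:deor}
Let $\mathcal A=(A_1,\dots,A_m)$ be $n\times n$ matrices over $\mathbb F_2$, and
put $A_s=\sum_is_iA_i$. Assume that $\rank A_s\ge n-r$ for every non-zero
$s\in\{0,1\}^m$. For $x,y\in\{0,1\}^n$, set
\[
\DEOR(x,y)=\bigl((A_1x)\cdot y,\ \dots,\ (A_mx)\cdot y\bigr).
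\]
\end{definition}

\section{Security of two-source extractors}\label{sec:results}

From now on $x$, $y$ and $z$ range over the values of $X_1$, of $X_2$ and of the
output. To a function $\Ext$ we associate the real matrix $G$ with rows indexed
by $y$, columns indexed by pairs $(x,z)$, and entries
\[
G_{y,xz}=\ind{\Ext(x,y)=z}-2^{-m}.
\]
We first bound the error of an arbitrary function in terms of $\|G\|$, and then
estimate $\|G\|$ for $\DEOR$.

\subsection{A bound for generic extractors}\label{sec:generic}

\begin{lemma}\label{lem:moment}
For all $k_1$ and $k_2$, every function $\Ext$ with $m$ output bits is a
$(k_1,k_2,\varepsilon)$ $X_1$-strong extractor against quantum product-type
knowledge, with $\varepsilon=\frac12\|G\|\,2^{(m-k_1-k_2)/2}$.
\end{lemma}

\begin{proof}
Fix a product state as in Definition~\ref{def:ext}, and abbreviate
$p_x=\Pr[X_1=x]$ and $\rho_y=\rho_{C_2\land y}$. By \eqref{eq:hmin}, we have
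$p_x\le2^{-k_1}$ for all $x$, and there is a density operator $\sigma$ with
$\rho_y\le2^{-k_2}\sigma$ for all $y$. The two states in \eqref{eq:security}
differ by
\[
\sum_{x,z}[z]\otimes[x]\otimes\rho_{C_1\land x}\otimes\Delta_{xz},
\qquad\text{where}\quad \Delta_{xz}=\sum_yG_{y,xz}\,\rho_y .
\]
Let $D$ be the trace norm of this difference, so that the error is $D/2$. Choose
$T_{xz}$ for $\Delta_{xz}$ as in \eqref{eq:sign}. Then
\begin{equation}\label{eq:mean}
D=\sum_{x,z}p_x\|\Delta_{xz}\|_1=\sum_y\tr[\rho_yW_y],
\qquad\text{where}\quad W_y=\sum_{x,z}G_{y,xz}\,p_xT_{xz}.
\end{equation}
Thus $D$ is the mean of the observable $\sum_y[y]\otimes W_y$ in the state
$\rho_{X_2C_2}$. Its variance is non-negative and $W_y^2\ge0$, so
\begin{equation}\label{eq:variance}
D^2\le\sum_y\tr[\rho_yW_y^2]\le2^{-k_2}\tr\Bigl[\sigma\sum_yW_y^2\Bigr].
\end{equation}
Stack the operators $p_xT_{xz}$ into a block column $V$. The blocks of
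$(G\otimes\id)V$ are the hermitian operators $W_y$. Since $T_{xz}^2=\id$, we get
\begin{equation}\label{eq:squares}
\sum_yW_y^2=V^\dagger(G^TG\otimes\id)V\le\|G\|^2\,V^\dagger V
=\|G\|^2\,2^m\sum_xp_x^2\;\id\le\|G\|^2\,2^{m-k_1}\,\id .
\end{equation}
Together with \eqref{eq:variance} and $\tr\sigma=1$, this gives
$D^2\le\|G\|^2\,2^{m-k_1-k_2}$.
\end{proof}

The proof has an operational meaning. Put $K=\|G\|^2\,2^{m-k_1}$. By
\eqref{eq:squares}, the operators $W_y^2/K$ can be completed to a measurement on
$C_2$. By the first inequality in \eqref{eq:variance}, this measurement guesses
$X_2$ with probability at least $D^2/K$. So a distinguisher yields a guessing
strategy, in the spirit of the argument of Cleve, van Dam, Nielsen and Tapp
\cite{CDNT98} for the inner product.

\subsection{Security of the Dodis extractor}\label{sec:dodis}

\begin{lemma}\label{lem:count}
For $\Ext=\DEOR$ we have $\|G\|^2\le2^{n+r}$.
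\end{lemma}

\begin{proof}
Fix $y$ and $y'$. Multiplying out shows, for any function $\Ext$ and any $x$,
that
\begin{equation}\label{eq:gram}
\sum_zG_{y,xz}G_{y',xz}=\ind{\Ext(x,y)=\Ext(x,y')}-2^{-m}.
\end{equation}
For $\DEOR$, the two outputs agree exactly when $x$ is orthogonal to the $m$
vectors $A_i^T(y+y')$. Let $t$ be the dimension of their span. By rank--nullity,
there are $2^{n-t}$ such $x$, and there are $2^{m-t}$ strings $s$ with
$A_s^T(y+y')=0$. Summing \eqref{eq:gram} over $x$ therefore gives
\[
(GG^T)_{y,y'}=2^{n-t}-2^{n-m}
=2^{n-m}\cdot\#\{s\ne0:\ A_s^Ty'=A_s^Ty\}.
\]
For fixed $y$ and $s\neq0$, at most $2^r$ strings $y'$ satisfy
$A_s^Ty'=A_s^Ty$, because $\rank A_s\ge n-r$. Hence $GG^T$ has non-negative
entries, and each of its rows sums to at most
$2^{n-m}\cdot2^m\cdot2^r=2^{n+r}$. Its largest eigenvalue, which is $\|G\|^2$,
cannot exceed its largest row sum.
\end{proof}

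\begin{theorem}[{\cite[Theorem 4.4.1]{MSF25}}]\label{thm:main}
The function $\DEOR$ of Definition~\ref{def:deor} is a $(k_1,k_2,\varepsilon)$
$X_1$-strong extractor against quantum product-type knowledge, with
\[
\varepsilon=2^{-\frac{k_1+k_2+2-n-r-m}{2}}.
\]
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:count} into Lemma~\ref{lem:moment}.
\end{proof}

The transposed matrices $A_i^T$ satisfy the same rank condition, so $\DEOR$ is
also $X_2$-strong with the same error.

\subsection{Extension to the Markov model}\label{sec:markov}

Like \cite{AFPS16,MSF25}, we use the structure theorem for quantum Markov chains
\cite[Theorem 6]{HJPW04}. It states that if $I(X_1:X_2|C)=0$, then there are a
decomposition
$\mathcal H_C=\bigoplus_j\mathcal H_{C_1^j}\otimes\mathcal H_{C_2^j}$, a
probability distribution $(q_j)$ and states $\rho^j_{X_iC_i^j}$ such that
\begin{equation}\label{eq:markov}
\rho_{X_1X_2C}=\bigoplus_jq_j\,\rho^j_{X_1C_1^j}\otimes\rho^j_{X_2C_2^j}.
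\end{equation}
In \cite{MSF25}, the summands of low entropy are discarded. We keep them and
average the error bound. This step uses only the statement of
Theorem~\ref{thm:main}, and not our proof of it.

\begin{corollary}\label{cor:markov}
Theorem~\ref{thm:main} holds with the same $\varepsilon$ in the quantum Markov
model.
\end{corollary}

\begin{proof}
Consider a state \eqref{eq:markov} with $\Hmin(X_i|C)\ge k_i$. All sums below
run over those $j$ with $q_j>0$. Let $g_{ij}=2^{-\Hmin(X_i|C_i^j)}$, evaluated
on $\rho^j$. Choose a density operator $\sigma$ with
$\rho_{C\land x}\le2^{-k_1}\sigma$ for all values $x$ of $X_1$. Compressing this
inequality to the $j$-th summand and tracing out $C_2^j$ gives
\[
q_j\,\rho^j_{C_1^j\land x}\le2^{-k_1}\sigma_j,
\]
with non-zero operators $\sigma_j\ge0$ that satisfy $\sum_j\tr\sigma_j\le1$.
Using $\sigma_j/\tr\sigma_j$ in \eqref{eq:hmin}, we find
$q_jg_{1j}\le2^{-k_1}\tr\sigma_j$. Thus $\sum_jq_jg_{1j}\le2^{-k_1}$, and in the
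same way $\sum_jq_jg_{2j}\le2^{-k_2}$.

Both states in \eqref{eq:security} are block diagonal in $j$. We apply
Theorem~\ref{thm:main} to each block and then use the Cauchy--Schwarz
inequality. This bounds their trace distance by
\[
\frac12\,2^{\frac{n+r+m}2}\sum_jq_j\sqrt{g_{1j}g_{2j}}
\le\frac12\,2^{\frac{n+r+m}2}
\Bigl(\sum_jq_jg_{1j}\Bigr)^{1/2}\Bigl(\sum_jq_jg_{2j}\Bigr)^{1/2}
\le\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the security of $\DEOR$ against quantum product-type side information
from a second moment and a row sum. The argument also explains why the quantum
and classical bounds coincide. The extractor enters only through $\|G\|$, and a
quantum adversary replaces $G$ by $G\otimes\id$, which has the same norm.

We end with two questions. First, the two-process model of \cite{SFR25} allows
the sources to arise from an entangled state, and our proof does not cover it.
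Does that model admit an equally elementary treatment? Second,
\eqref{eq:variance} remains true with any even power in place of the square.
Could higher moments give good quantum parameters for the extractor of Raz
\cite{Raz05}, which \cite{MSF25} single out for further study?

\appendix
\section{The generic reduction}\label{app:reduction}

The following statement implies \cite[Theorem 4.3.1]{MSF25}, where the error is
$\sqrt{2^{m-1}\varepsilon}$. It is not used above. The proof is essentially the
pretty-good-measurement argument of \cite{KT08,AFPS16}, written in our notation.

\begin{proposition}
Let $\Ext$ be a $(k_1,k_2,\varepsilon)$ $X_1$-strong extractor against classical
product-type knowledge, with $m$ output bits. Then it is a
$(k_1,k_2,\sqrt{2^{m-2}\varepsilon})$ $X_1$-strong extractor against quantum
product-type knowledge.
\end{proposition}

\begin{proof}
We keep the notation of the proof of Lemma~\ref{lem:moment} and restrict $C_2$
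to the support of $\tau=\sum_y\rho_y$. Measure $C_2$ with the operators
$\Lambda_y=\tau^{-1/2}\rho_y\tau^{-1/2}$ and call the outcome $X_2'$. Since
$\tr[\rho_y\Lambda_{y'}]\le2^{-k_2}\tr[\sigma\Lambda_{y'}]$, we have
$\Hmin(X_2|X_2')\ge k_2$.

The form $\langle A,B\rangle=\tr[\tau^{1/2}A\tau^{1/2}B]$ is an inner product on
hermitian operators. We have $\langle T_{xz},T_{xz}\rangle\le1$, because
$\tau^{1/2}$ and $T_{xz}\tau^{1/2}T_{xz}$ both have Hilbert--Schmidt norm one.
For $L_{xz}=\sum_yG_{y,xz}\Lambda_y$, the Cauchy--Schwarz inequality gives
\[
\|\Delta_{xz}\|_1^2=\langle L_{xz},T_{xz}\rangle^2
\le\langle L_{xz},L_{xz}\rangle
=\sum_{y,y'}G_{y,xz}G_{y',xz}\tr[\rho_y\Lambda_{y'}].
\]
Applying Cauchy--Schwarz to the first sum in \eqref{eq:mean}, and then
\eqref{eq:gram}, we obtain
\[
D^2\le2^m\sum_{x,z}p_x\|\Delta_{xz}\|_1^2
\le2^m\bigl(\Pr[\Ext(X_1,X_2)=\Ext(X_1,X_2')]-2^{-m}\bigr).
\]
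The term in parentheses is the advantage of a classical distinguisher who knows
$X_1$ and $X_2'$ and tests whether the output equals $\Ext(X_1,X_2')$. By
assumption it is at most $\varepsilon$. Hence
$D/2\le\sqrt{2^{m-2}\varepsilon}$.
\end{proof}

\end{document}
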